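# Universality of Matrix Splitting with Auxiliary Variables for Generalized Absolute Value Equations Associated with Circular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized absolute value equations associated with circular cones (CCGAVE) that have exactly one solution for every right-hand side are considered. It is proved that their solution maps, composed with linear maps on both sides, are exactly the continuous, positively homogeneous, semialgebraic maps. Each such map comes from an equation over three-dimensional cones of any prescribed aperture for which the relaxation two-step Newton-based matrix splitting (RTNMS) iteration method, with a suitable splitting, converges globally. Hence this method solves every uniquely solvable CCGAVE once finitely many auxiliary variables are introduced. The enlarged equation can be chosen to satisfy $\sigma_{\max}(B)<\sigma_{\min}(A)$ if and only if the original solution map is Lipschitz. No bound on the number of auxiliary variables is given.

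**AMS subject classifications:** 90C33, 65H10, 14P10

**Key words:** Generalized absolute value equations, circular cone, matrix splitting, unique solvability, semialgebraic map.

## 1. Introduction

For $\theta\in(0,\pi/2)$, the circular cone with half-aperture $\theta$ is

$$\mathscr L_\theta^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\},$$

with $\mathscr L_\theta^1=[0,\infty)$. A product $\mathscr L_\theta=\mathscr L_\theta^{n_1}\times\cdots\times\mathscr L_\theta^{n_r}\subset\mathbb R^n$ determines an absolute value $|x|$, and with it the CCGAVE

$$Ax-B|x|=b,\qquad A,B\in\mathbb R^{n\times n}.\tag{1.1}$$

This problem is due to Miao, Yang and Hu [13]. It contains the ordinary generalized absolute value equations (GAVE) and their second-order cone version [10], and it is equivalent to a linear complementarity problem over $\mathscr L_\theta$. We call (1.1) *uniquely solvable* if it has exactly one solution $x(b)$ for every $b$.

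Unique solvability has been characterized for the GAVE [19] and for complementarity problems over one second-order cone [20]. See also [8] for symmetric cones and [12] for Lipschitz stability. For the CCGAVE, Yu, Gao, Chen and Han [21] showed that

$$\sigma_{\max}(B)<\sigma_{\min}(A)\tag{1.2}$$

is sufficient. They introduced the RTNMS iteration method, proved its convergence under contraction conditions, and left the structure of the solution set open. This raises two questions. Which solution maps and solution sets can (1.1) have? And how many of the uniquely solvable equations lie within reach of matrix splitting?

We answer both questions when auxiliary variables are allowed. Say that a uniquely solvable CCGAVE *represents* a map $f:\mathbb R^m\to\mathbb R^l$ if there are matrices $C,E$ with

$$f(p)=Cx(Ep)\quad\text{for all }p\in\mathbb R^m.$$

The following statements hold for every $\theta$.

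1. A map is representable if and only if it is continuous, semialgebraic and positively homogeneous. The representing equation can be taken over three-dimensional cones, with an RTNMS iteration that converges for every right-hand side and every initial vector (Theorem 6.2).
2. In particular, every uniquely solvable CCGAVE is solved by RTNMS applied to an enlarged equation. So is every uniquely solvable linear complementarity problem over a closed convex semialgebraic cone (Corollary 6.1).
3. The solution map of a uniquely solvable CCGAVE is represented by an equation satisfying (1.2) if and only if it is Lipschitz (Theorem 4.1).
4. Without unique solvability, every closed semialgebraic set occurs as a solution set, up to a homeomorphic coordinate projection (Corollary 6.2).

The enlarged matrices do not depend on the right-hand side. Their size is not estimated, and no claim of efficiency is made.

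The closest earlier results are piecewise linear. The max-min formula [14] represents every continuous piecewise linear map by a GAVE, and Hempel, Goulart and Lygeros [9] obtained such maps from parametric linear programs. General continuous maps arise from parametric convex programs when the convex data are unrestricted [1]. For convex *sets*, second-order cones describe rational powers [3] and Nash-smooth positively curved bodies [18], but neither the $3\times3$ semidefinite cone [6] nor general convex semialgebraic sets [17]. Our result shows that these obstructions have no counterpart for solution maps. The main difficulty is that the target map need not be Lipschitz, while uniqueness and convergence must survive arbitrary changes in the right-hand sides of all auxiliary equations.

Section 2 contains background material, and Section 3 develops a calculus of representations. The Lipschitz case is settled in Section 4. Section 5 gives a convergence analysis without contraction, and Section 6 determines the solution maps and solution sets. Section 7 concludes.

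**Notation.** Norms are Euclidean for vectors and spectral for matrices, except that the space $\mathbb S^2$ of symmetric $2\times2$ matrices carries the trace inner product. "Homogeneous" means $f(tp)=tf(p)$ for $t\ge0$. We write $f\asymp g$ if $f/g$ lies between two positive constants. The letter $c$ denotes positive constants.

## 2. Preliminaries

Let $x_+$ be the projection of $x$ onto $\mathscr L_\theta$, and $x_-$ the projection of $-x$ onto the dual cone. Then $x=x_+-x_-$ and $|x|=x_++x_-$. Every orthogonal pair in $\mathscr L_\theta\times\mathscr L_\theta^*$ equals $(x_+,x_-)$ for exactly one $x$. The map $|\cdot|$ acts blockwise, and it is homogeneous, semialgebraic and nonexpansive [21, Lemma 2.1].

On one block, $|(s,0)|=(|s|,0)$. If $x_2\ne0$ and $w=x_2/\|x_2\|$, then [13, 22]

$$x=\lambda_1\mu_1+\lambda_2\mu_2,\qquad |x|=|\lambda_1|\mu_1+|\lambda_2|\mu_2,\tag{2.1}$$

where

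$$\begin{aligned}\lambda_1&=x_1-\|x_2\|\cot\theta,&\mu_1&=\sin\theta\,(\sin\theta,-w\cos\theta),\\ \lambda_2&=x_1+\|x_2\|\tan\theta,&\mu_2&=\cos\theta\,(\cos\theta,w\sin\theta).\end{aligned}$$

Put $\Theta(x)=\big(|x|-\cos2\theta\,(x_1,-x_2)\big)/\sin2\theta$. By (2.1),

$$\Theta(x)=\Big(\|x_2\|,\ \frac{x_1}{\|x_2\|}x_2\Big)\quad\text{if }\lambda_1<0<\lambda_2.\tag{2.2}$$

**Lemma 2.1.** *An injective, continuous, homogeneous, semialgebraic map $F:\mathbb R^n\to\mathbb R^n$ is onto, and its inverse is continuous, homogeneous and semialgebraic.*

*Proof.* By invariance of domain, $F$ is open. Its image is an open cone containing $0$, hence equals $\mathbb R^n$. The other assertions follow. □

Besides the Tarski–Seidenberg theorem, we use four standard facts.

- **(S1)** A closed semialgebraic set is a finite union of sets $\{P_1\ge0,\dots,P_s\ge0\}$ with polynomials $P_i$ [4, Section 2.7].
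- **(S2)** If $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h$ vanishes wherever $g$ does, then $|h|^N\le c|g|$ for some integer $N\geq1$ [4, Section 2.6].
- **(S3)** A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X=\dim\overline X$ [4, Section 2.8].
- **(S4)** A positive semialgebraic function on $(0,\delta)$ is asymptotic at $0$ to $cs^\gamma$ with $\gamma$ rational [2, Section 3.3].

**Lemma 2.2.** *Let $f:X\to\mathbb R$ be semialgebraic. Then $X$ has a finite semialgebraic partition such that, on each piece, $P(z,f(z))=0$ for a real polynomial $P(z,y)$ whose leading coefficient and discriminant in $y$ vanish nowhere on that piece.*

*Proof.* Describe the graph by sign conditions on finitely many polynomials. For each $z$, one of them vanishes at $y=f(z)$ without vanishing identically in $y$, since otherwise the fibre of the graph would contain an interval. Partition $X$ according to this polynomial. Divide it by its greatest common divisor with its $y$-derivative, splitting the piece according to which coefficients vanish in Euclid's algorithm. Finally clear denominators. □

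## 3. RTNMS Iteration Method with Auxiliary Variables

Given splittings $A=M_i-N_i$, the RTNMS method [21] alternates the half-steps

$$x\leftarrow(\varphi_iM_i+\Omega)^{-1}\big[(N_i+(\varphi_i-1)M_i+\Omega)x+B|x|+b\big],\qquad i=1,2.$$

We always take $M_1=M_2=I$, $\Omega=0$ and $\varphi_1,\varphi_2\ge1$. With $H=I-A$, the equation becomes

$$x=Hx+B|x|+b.\tag{3.1}$$

The half-steps have the form

$$x^{(k+1)}=(1-t_k)x^{(k)}+t_k\big(Hx^{(k)}+B|x^{(k)}|+b^{(k)}\big),\tag{3.2}$$

where $b^{(k)}=b$ and $t_k$ alternates between $1/\varphi_1$ and $1/\varphi_2$. Fix $\theta$ and a number $\kappa\in(0,1]$.

**Definition 3.1.** Consider (3.1) over a product of copies of $\mathscr L_\theta^3$.

- It is *convergent* if for every $b$ there is a vector $x(b)$ to which (3.2) converges whenever $b^{(k)}\to b$, $t_k\le1$ and $\inf t_k>0$, for every $x^{(0)}$.
- It is *contractive* if $\|H\|<\kappa/2$ and $\|B\|<\kappa/2$.

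The classes of maps represented by convergent and by contractive equations are denoted by $\mathscr U$ and $\mathscr S$, respectively.

A convergent equation is uniquely solvable, because $x(b)$ is a solution and every solution gives a constant sequence. For a contractive equation, put $\beta=\|H\|+\|B\|<\kappa$. Its unique solution satisfies

$$\|x^{(k+1)}-x(b)\|\le\big(1-t_k(1-\beta)\big)\|x^{(k)}-x(b)\|+\|b^{(k)}-b\|.\tag{3.3}$$

Hence $\mathscr S\subset\mathscr U$. Contractive equations also satisfy (1.2). By Lemma 2.1, all members of $\mathscr U$ are continuous, homogeneous and semialgebraic. Below, $\mathscr A$ stands for either class.

**Lemma 3.1.** *The class $\mathscr A$ is closed under pairing $(f,g)$ and composition. It contains the linear maps, the absolute value of $\mathscr L_\theta^3$, the functions $\max$ and $\min$, and the Euclidean norms.*

*Proof.* Linear maps are obtained with $H=B=0$, and pairs from block diagonal matrices. To compose two represented maps, use

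$$x'=H'x'+B'|x'|+E'p,\qquad x''=H''x''+B''|x''|+\varepsilon E''C'x'$$

with output $\varepsilon^{-1}C''x''$. If both equations are contractive, so is the combined one for small $\varepsilon>0$. If both are convergent, then for any right-hand side the iterates of $x'$ converge. They supply a convergent sequence of right-hand sides to the second equation, so the combined equation is convergent.

The system $x'=p$, $x''=\varepsilon|x'|$ represents $|\cdot|$. From it we get the scalar absolute value, hence $\max$ and $\min$. By (2.2), $\Theta(0,x_2)$ gives the norm of $\mathbb R^2$, and nesting gives the other norms. □

For a bounded set $X\subset\mathbb R^m$, let $\mathscr A(X)$ consist of the maps $z\mapsto g(1,z)$ on $X$ with $g\in\mathscr A$. These maps are bounded, and they extend to members of $\mathscr A(X')$ for every bounded $X'\supset X$. They include the affine maps, and they can be paired and composed.

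**Lemma 3.2.** *Let $X$ and $Y$ be bounded sets.*

*(a) Let $\psi\in\mathscr A(Y)$ and $W,\phi\in\mathscr A(X)$ with $W\ge0$ scalar. Suppose that $\phi/W\in Y$ where $W>0$, and $\phi=0$ where $W=0$. Then $W\psi(\phi/W)$, read as zero where $W=0$, belongs to $\mathscr A(X)$.*

*(b) A homogeneous map belongs to $\mathscr A$ if its restriction to the unit sphere $\Sigma$ belongs to $\mathscr A(\Sigma)$.*

*(c) The class $\mathscr A(X)$ is closed under products and contains all polynomials.*

*(d) If $X$ is compact, every open cover has a finite subordinate partition of unity in $\mathscr S(X)$. A map belongs to $\mathscr A(X)$ if every point has a relative neighbourhood $O$ on which the map belongs to $\mathscr A(O)$.*

*Proof.* If $\psi=g(1,\cdot)$, the map in (a) is $g(W,\phi)$. Likewise, the map in (b) has the form $g(\|p\|,p)$.

For (c), let $R$ be the rotation of $\mathbb R^2$ by a right angle, and let $\Theta_2$ denote the last two components of $\Theta$. For small $\varepsilon>0$, the following equation in $x=(x_1,y)\in\mathbb R\times\mathbb R^2$ is contractive:

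$$x_1=s,\qquad y=\varepsilon R\,\Theta_2(x)+(1,0).$$

At $s=0$ its solution is $(0,1,0)$, so (2.2) applies for small $|s|$. Thus $y-\varepsilon sRy/\|y\|=(1,0)$. Taking norms gives $\|y\|^2+\varepsilon^2s^2=1$, and taking the inner product with $y$ gives $\|y\|^2=y_1$. Therefore

$$s^2=\varepsilon^{-2}(1-y_1).$$

Scaling yields the square on every bounded interval, and polarization yields products.

For (d), cover $X$ by finitely many balls with centres $z_i$ and radii $\delta_i$ whose doubles are subordinate to the cover. Put

$$\chi_i=\min\{1,\max\{0,2-\|z-z_i\|/\delta_i\}\},\qquad \pi_i=\chi_i\prod_{j<i}(1-\chi_j).$$

Then $\sum\pi_i=1$ on $X$. For the last assertion, extend the local representatives $\phi_i$ to $X$ and form $\sum\pi_i\phi_i$. □

**Lemma 3.3.** *Let $g\in\mathscr S$, let $J$ be linear, and let $\varrho$ be a polynomial map with no terms of degree below two. Suppose that $y(z)$ is continuous near $0$, that $y(0)=0$, and that*

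$$y(z)=g\big(Jz+\varrho(z,y(z))\big).$$

*Then $y\in\mathscr S(O)$ for a neighbourhood $O$ of $0$.*

*Proof.* Let $\varrho_i$ be the part of $\varrho$ of degree $i\ge2$. Choose $\pi_i\in\mathscr S$ with $\pi_i(1,\cdot)=\varrho_i$ on the unit ball. By Lemma 3.1, one contractive equation

$$x=Hx+B|x|+E_1(t,\zeta)+E_2e\tag{3.4}$$

represents all the maps $\pi_i(t,\zeta,g(J\zeta+e))$, with outputs $C_ix$. Put $C_\varepsilon=\sum_{i\ge2}\varepsilon^{i-1}C_i$, and fix $\varepsilon>0$ with $\|H+E_2C_\varepsilon\|<\kappa/2$. Substituting $e=C_\varepsilon x$ in (3.4) gives a contractive equation. Its output $C_\varepsilon x$ is a map $\hat e(t,\zeta)$ in $\mathscr S$.

For small $\zeta$, put $\eta=y(\varepsilon\zeta)/\varepsilon$ and $e^*=\sum\varepsilon^{i-1}\varrho_i(\zeta,\eta)$. Then $(\zeta,\eta)$ lies in the unit ball, and $\eta=g(J\zeta+e^*)$ by homogeneity. The solution of (3.4) with input $(1,\zeta,e^*)$ therefore satisfies $C_\varepsilon x=e^*$, so it also solves the substituted equation. By uniqueness $e^*=\hat e(1,\zeta)$, and $y(\varepsilon\zeta)=\varepsilon g(J\zeta+\hat e(1,\zeta))$. □

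**Remark 3.1.** With $g$ linear, Lemma 3.3 shows that the implicit function of a polynomial system with nonsingular Jacobian is locally in $\mathscr S$. By Lemma 3.2(d), every rational power $s^\gamma$ is therefore in $\mathscr S(X)$ for compact $X\subset(0,\infty)$.

## 4. Converse of the Singular Value Condition

In this section we show that (1.2), up to auxiliary variables, is exactly Lipschitz solvability. The proof combines Robinson's linearization idea [16] with induction on the dimension.

**Theorem 4.1.** *For a uniquely solvable CCGAVE (1.1) with arbitrary block sizes, the following are equivalent.*

*(a) Its solution map is Lipschitz.*

*(b) It remains uniquely solvable under all sufficiently small perturbations of $A$.*

*(c) Its solution map is represented by a CCGAVE satisfying (1.2).*

*(d) For every $\kappa\in(0,1]$, its solution map is represented by a contractive equation.*

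*Proof.* Write $F(x)=Ax-B|x|$. Statement (a) means that

$$\|F(x)-F(x')\|\ge c\|x-x'\|\quad\text{for all }x,x'.\tag{4.1}$$

This persists under small perturbations, so (b) follows from Lemma 2.1. If (4.1) fails, an arbitrarily small rank-one change of $A$ destroys injectivity. Hence (a) and (b) are equivalent. Clearly (d) implies (c), and (c) implies (a) because (1.2) implies (4.1).

It remains to show that (4.1) implies $F^{-1}\in\mathscr S$. Note first that the absolute value of a block of any size belongs to $\mathscr S$. Indeed, near a unit vector it is either $\pm x$ or given by (2.1), and Lemmas 3.1–3.2 and Remark 3.1 apply.

We use induction on $n$, the case $n=0$ being trivial. By Lemma 3.2(b),(d), it suffices to represent $F^{-1}$ near a unit vector $\bar b$. Put $\bar x=F^{-1}(\bar b)\ne0$.

*Step 1: local coordinates.* We choose smooth coordinates $\xi$ centred at $\bar x$, block by block.

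- A block in which $\bar x$ vanishes is kept.
- In a block where $\bar x=(\bar x_1,0)\ne0$, we have $|x|=\pm x$ locally, and we use $x-\bar x$.
- In a block with $\bar x_2\ne0$, put $\bar w=\bar x_2/\|\bar x_2\|$ and write
$$w=\frac{(1-\|\zeta\|^2)\bar w+2\zeta}{1+\|\zeta\|^2},\quad \zeta\perp\bar w,\qquad \tilde\lambda_i=\frac{\lambda_i}{1+\|\zeta\|^2}.$$
We use $(\tilde\lambda_1,\tilde\lambda_2,\zeta)$, translated to vanish at $\bar x$.

In the last case, (2.1) shows that $x$ is polynomial in $\tilde\lambda_i,\zeta$ and that $|x|$ is polynomial in $|\tilde\lambda_i|,\zeta$. Whenever $\tilde\lambda_i\ne0$ at $\bar x$, we replace $|\tilde\lambda_i|$ by $\pm\tilde\lambda_i$. This happens for at least one $i$.

Split the blocks of the last two kinds into blocks of size one, and take $|\xi|$ with respect to this new structure. Then $x$ is a polynomial in $\xi$, and locally

$$F(x)-\bar b=F_0(\xi)+\varrho(\xi,|\xi|),\qquad F_0(\xi)=A_0\xi-B_0|\xi|,\tag{4.2}$$

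where $\varrho$ is polynomial with no terms of degree below two. Since $\bar x\ne0$, some block of size one, say $\xi_n$, occurs without its absolute value.

*Step 2: the linearized equation.* The coordinate change is a local diffeomorphism, so the right side of (4.2) satisfies an inequality (4.1) near $0$. Replace $\xi$ by $t\xi$, divide by $t$, and let $t\downarrow0$. It follows that $F_0$ satisfies such an inequality everywhere.

The variable $\xi_n$ enters $F_0$ linearly, with a nonzero column. Hence, for some nonsingular matrix $T$,

$$TF_0(\xi',\xi_n)=\big(F_1(\xi'),\ h(\xi')+\xi_n\big),$$

where $F_1$ and $h$ are linear in $(\xi',|\xi'|)$. Choosing the last coordinates so that the last components agree shows that $F_1$ satisfies (4.1) in dimension $n-1$. By induction $F_1^{-1}\in\mathscr S$. Since $h\in\mathscr S$, back substitution gives $F_0^{-1}\in\mathscr S$.

*Step 3: the remainder.* The map $g=(F_0^{-1},|F_0^{-1}|)$ belongs to $\mathscr S$. Let $y(z)=(\xi,|\xi|)$ correspond to $x=F^{-1}(\bar b+z)$. By (4.2), $y=g(z-\varrho(y))$. Lemma 3.3 represents $y$ near $0$, and $x$ is a polynomial in $y$. □

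**Remark 4.1.** By (3.3), RTNMS converges linearly for the equation in (d). With $\varphi_1=\varphi_2=1$, each half-step contracts the error of the enlarged vector by a factor below $\kappa$. The matrices $C$ and $E$ depend on $\kappa$.

## 5. Convergence Analysis

Contractive equations represent only Lipschitz maps. To go further, we couple a contraction to one slowly updated scalar, as in low-gain integral control [5]. No positive lower bound on the slope of the scalar equation is assumed.

**Theorem 5.1.** *Let $x(b)$ solve $x=B|x|+b$ over a product of copies of $\mathscr L^3_\theta$, where $\|B\|<1$. Let $e$ be a vector and $\ell(x,d)$ a real linear function of $(x,|x|,d)$. Suppose that*

$$\phi_b(d)=\ell\big(x(b+de),d\big)$$

*is strictly increasing in $d\in\mathbb R$ for every $b$. Then $\phi_b(d)=s$ has a unique solution for every $(b,s)$, and this solution, as a function of $(b,s)$, belongs to $\mathscr U$.*

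*Proof.* The function $\phi_b(d)$ is Lipschitz and homogeneous in $(b,d)$, and $\phi_0(-1)<0<\phi_0(1)$. Hence each $\phi_b$ is a bijection of $\mathbb R$.

Let $L\ge1$ bound the Lipschitz constants of $\ell(\cdot,d)$, of $d\mapsto x(b+de)$ and of $\phi_b$. Put $\varepsilon=(1-\|B\|)/(4L^2)$. We show that

$$x=B|x|+de+b,\qquad d=d-\varepsilon\ell(x,d)+\varepsilon s$$

is convergent. Here $d$ occupies the first coordinate of a new block, whose other two coordinates simply equal their right-hand sides.

Run (3.2) with right-hand sides tending to $(b,\varepsilon s)$. Set

$$d^*=\phi_b^{-1}(s),\qquad \tau_k=|\phi_b(d^{(k)})-s|,\qquad \eta_k=\|x^{(k)}-x(b+d^{(k)}e)\|.$$

The number $\varepsilon(\phi_b(d)-s)$ has the sign of $d-d^*$ and modulus at most $|d-d^*|$. Therefore

$$\begin{aligned}|d^{(k+1)}-d^*|&\le|d^{(k)}-d^*|-t_k\varepsilon\tau_k+t_k\varepsilon L\eta_k+o(1),\\ \eta_{k+1}&\le\big(1-t_k(1-\|B\|)\big)\eta_k+t_k\varepsilon L(\tau_k+L\eta_k)+o(1).\end{aligned}$$

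The $o(1)$ terms come only from the right-hand sides. For $\Phi_k=|d^{(k)}-d^*|+\eta_k/(2L)$ we obtain

$$\Phi_{k+1}\le\Phi_k-\tfrac12t_k\varepsilon(\tau_k+L\eta_k)+o(1).$$

Fix $\delta>0$. By strict monotonicity, the subtracted term has a positive lower bound whenever $\Phi_k\ge\delta$. So, for large $k$, the sequence falls by a fixed amount while $\Phi_k\ge\delta$, and otherwise rises by at most $o(1)$. Hence $\limsup\Phi_k\le\delta$. Thus $d^{(k)}\to d^*$ and $x^{(k)}\to x(b+d^*e)$. □

It is convenient to build the inner equation from $2\times2$ matrices.

**Lemma 5.1.** *Let $\mathcal M_{ij}$, $j\le i\le r$, be linear operators on $\mathbb S^2$ with $\langle\mathcal M_{ii}U,U\rangle=\|U\|^2$. The problem*

$$U_i\succeq0,\qquad V_i=\sum_{j\le i}\mathcal M_{ij}U_j-Q_i\succeq0,\qquad\langle U_i,V_i\rangle=0\tag{5.1}$$

*is equivalent to an equation $x=B|x|+b$ over $(\mathscr L_\theta^3)^r$ with $\|B\|<1$. Here $b$ is an invertible linear function of $(Q_i)$, and $(U_i)$ is a linear function of $x_+$.*

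*Proof.* Multiply $V_i$ by $\varepsilon^{2i}$. In the variables $\varepsilon^iU_i$, the quadratic form of the resulting operator is the squared norm plus a form of size $O(\varepsilon)$. It is thus positive definite for small $\varepsilon>0$. The isomorphism

$$\Lambda u=\begin{pmatrix}u_1\tan\theta+u_2&u_3\\u_3&u_1\tan\theta-u_2\end{pmatrix}$$

maps $\mathscr L_\theta^3$ onto the semidefinite cone. Substitute $U_i=\Lambda(x_+)_i$ and $(x_-)_i=\varepsilon^{2i}\Lambda^*V_i$. The problem becomes $x_-=Mx_+-q$ with $M+M^\intercal$ positive definite, that is,

$$x=(I-M)(I+M)^{-1}|x|+2(I+M)^{-1}q.$$

Finally, $\|(I-M)y\|<\|(I+M)y\|$ for $y\ne0$. □

We need two one-block problems. The operator

$$\mathcal MU=U+\begin{pmatrix}2U_{12}&-U_{11}\\-U_{11}&0\end{pmatrix}$$

satisfies $\langle\mathcal MU,U\rangle=\|U\|^2$. Let $U$ solve (5.1) with this operator and right-hand side $Q+\operatorname{diag}(d,0)$, and define $S_Q(d)=d-U_{11}$. With the identity operator, the solution of (5.1) is the positive semidefinite part of the right-hand side, and we define

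$$G_Q(\alpha,d)=\big[(Q+\operatorname{diag}(\alpha,\alpha-d))_+\big]_{22}.$$

**Lemma 5.2.** *(a) For every $Q$, the function $S_Q$ is strictly increasing, and $G_Q$ is nondecreasing in $\alpha$ and nonincreasing in $d$.*

*(b) Let $S=S_Q$ with $Q=\operatorname{diag}(0,-1)$. For small $w\ge0$ and $D=1-w-w^3$,*

$$S\Big(\frac{w+w^2+w^3}{D}\Big)=\frac{w^2+w^3}{D}.$$

*In particular, $S(d)\asymp d^2$ for small $d>0$.*

*(c) Let $Q=\begin{pmatrix}0&v\\v&0\end{pmatrix}$ with $v,d>0$ and $v^2/d\le\alpha\le d$. Then*

$$\frac{\alpha v^2}{8d^2}\le G_Q(\alpha,d)\le\frac{2\alpha v^2}{d^2}.$$

*Proof.* (a) Let $(U,V)$ and $(U',V')$ correspond to $d$ and $d+h$ with $h>0$. Denote their differences by $\Delta U,\Delta V$, and put $a=\Delta U_{11}$. Then

$$\|\Delta U\|^2-ha=\langle\Delta U,\Delta V\rangle=-\langle U,V'\rangle-\langle U',V\rangle\le0.$$

Suppose that $a\ge h$. Then $\Delta U=\operatorname{diag}(h,0)$ and both inner products on the right vanish. Orthogonal semidefinite matrices have zero product, so $\Delta U\Delta V=0$. But $\Delta V=\begin{pmatrix}0&-h\\-h&0\end{pmatrix}$, a contradiction. Hence $a<h$, and $S_Q$ is strictly increasing.

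Increasing $\alpha$ adds a positive multiple of $I$, which increases the positive part in the semidefinite order. Increasing $d$ subtracts a positive multiple of $\operatorname{diag}(0,1)$. By monotonicity of the projection, this cannot increase the $(2,2)$ entry of the positive part.

(b) Substitution verifies the solution

$$U=\frac wD\begin{pmatrix}1&w\\w&w^2\end{pmatrix},\qquad V=\frac{1-w}D\begin{pmatrix}w^2&-w\\-w&1\end{pmatrix}.$$

(c) The matrix being projected has negative determinant. Its positive eigenvalue is $\alpha+vw$, with eigenvector $(1,w)$, where $w>0$ solves $vw^2+dw=v$. Thus $G_Q=(\alpha+vw)w^2/(1+w^2)$. The hypotheses give $v/(2d)\le w\le v/d\le1$ and $vw\le\alpha$. □

**Theorem 5.2.** *For every rational $\gamma>0$, the function $s^\gamma$ belongs to $\mathscr U(X)$ for every bounded $X\subset[0,\infty)$.*

*Proof.* By scaling, it suffices to treat a small interval $[0,\delta]$.

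*Step 1: square roots.* By Lemmas 5.1–5.2 and Theorem 5.1, $d=S^{-1}(s)$ belongs to $\mathscr U([0,\delta])$. In Lemma 5.2(b), $w$ is a nonsingular implicit function of $d$ near $0$, and $\sqrt s=w\sqrt{(1+w)/D}$. The last root is taken near $1$, so Remark 3.1 gives $\sqrt s\in\mathscr U([0,\delta])$.

*Step 2: an approximate power.* Let $N=2h+1\ge3$ be odd, and put $K=1+2(N+\cdots+N^h)$. Choose $q$ with $2^q>K$ and $2^q\equiv1\pmod N$. Consider

$$\begin{aligned}&d_0=d,\qquad d_i=S_{Q_i}(d_{i-1}),&&1\le i\le q,\\ &\alpha_j=G_{Q_j'}(\alpha_{j-1},d),&&1\le j\le h.\end{aligned}$$

These blocks form a system (5.1) in which $d$ enters the right-hand side linearly and $\alpha_0$ can be absorbed into $Q_1'$. By Lemma 5.2(a), $\phi(d)=d_q-\alpha_h$ is strictly increasing for *every* choice of the $Q_i$ and $Q_j'$. So Theorem 5.1 applies.

Now choose $Q_i=\operatorname{diag}(0,-1)$ and $\alpha_0=s$, and take $Q_j'$ as in Lemma 5.2(c) with $v=s^{N^j}$. These data are polynomial in $s$, so the zero $d(s)$ of $\phi$ belongs to $\mathscr U([0,1])$.

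To find its order, fix $\tau\in(0,1)$, put $d=s^\tau$, and let $s\downarrow0$. Then $d_q\asymp s^{2^q\tau}$. By induction,

$$\alpha_j\asymp s^{a_j},\qquad a_j=1+2(N+\cdots+N^j)-2j\tau.$$

Lemma 5.2(c) applies at each stage because $\tau<1\le a_{j-1}\le N^j<2N^j-\tau$.

Put $K'=2^q+2h$ and $\gamma_0=K/K'\in(0,1)$. For small $s$, the number $\phi(s^\tau)$ is positive if $\tau<\gamma_0$ and negative if $\tau>\gamma_0$. Thus $d(s)>0$, and (S4) gives $d(s)\asymp s^{\gamma_0}$ on some interval $(0,\delta]$.

*Step 3: exact powers.* The ratio $d(s)^{K'}/s^K$ stays in a compact subset of $(0,\infty)$. By Remark 3.1 and Lemma 3.2(a),(c),

$$s^{K+\gamma_0}=d(s)\cdot s^K\big(d(s)^{K'}/s^K\big)^{-1/K'}\in\mathscr U([0,\delta]).$$

Since $N\mid K'$ and $K\equiv1\pmod N$, its $(K'/N)$-th power is $s^{a+1/N}$ for an integer $a\ge0$. Products of this function and $s$ give $s^{e/N}$ for all large integers $e$. Taking $e=2^i$ and extracting $i$ square roots gives $s^{1/N}$. Further products and square roots give all positive rational powers. □

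## 6. Solution Maps and Solution Sets

We first represent algebraic functions up to a weight, and then remove the weight.

Let $X$ be bounded and $W\in\mathscr U(X)$ with $0<W\le1$. Let $\mathscr R(X)$ consist of the maps $\phi$ such that $W^j\phi\in\mathscr U(X)$ for some integer $j\ge0$. Call a function *large* if its modulus is at least $cW^j$ for some $c$ and $j$.

Each member of $\mathscr R(X)$ is $O(W^{-j})$ for some $j$, and each member of $\mathscr R(X')$ with $X'\subset X$ extends to $\mathscr R(X)$. By Lemmas 3.1–3.2 and Theorem 5.2, $\mathscr R(X)$ is closed under:

- sums, products, $\max$, $\min$, and roots of nonnegative functions;
- composition with $\psi\in\mathscr U(Y)$, when the values lie in the bounded set $Y$;
- reciprocals of large functions.

The second item is Lemma 3.2(a) with weight $W^j$. For the third, suppose that $\phi_0=W^i\phi\in\mathscr U(X)$ and $\phi_0^2\ge cW^j$. Lemma 3.2(a) gives $\phi_0^2(W^j/\phi_0^2)^2\in\mathscr U(X)$. Hence $\phi^{-2}$ and $\phi^{-1}=\phi\cdot\phi^{-2}$ belong to $\mathscr R(X)$.

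The next lemma uses the classical device of rescaling and splitting a polynomial, as in [15]. For a related way of generating continuous semialgebraic functions from roots, see [7]. We identify $\mathbb C$ with $\mathbb R^2$.

**Lemma 6.1.** *Let $P_z(y)=y^\nu+a_1(z)y^{\nu-1}+\cdots+a_\nu(z)$ have complex coefficients in $\mathscr R(X)$. Suppose that its $\nu$ roots are at mutual distance at least $cW^j$. Then the vector of their real parts, in nondecreasing order, belongs to $\mathscr R(X)$.*

*Proof.* We use induction on $\nu$, for all $X$ at once. The case $\nu=1$ is clear. For $\nu\ge2$, translate $y$ so that $a_1=0$, and put

$$\rho=\Big(\sum_{i=2}^\nu|a_i|^{2\nu!/i}\Big)^{1/(2\nu!)}\in\mathscr R(X).$$

Since $|a_i|\le\rho^i$, all roots have modulus at most $2\rho$. Their separation shows that $\rho$ is large. Therefore $\tilde a=(a_i/\rho^i)_{i\ge2}$ belongs to $\mathscr R(X)$. It takes values in the compact set $Y=\{\sum|\tilde a_i|^{2\nu!/i}=1\}$. The polynomial with coefficients $\tilde a$ has the original roots divided by $\rho$, and their mutual distances are again large.

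A polynomial corresponding to a point of $Y$ has root sum zero and differs from $y^\nu$. So it is a product of two coprime monic factors of positive degree. At such a pair, the derivative of multiplication is the Sylvester matrix, which is nonsingular. By Remark 3.1, the factorization extends to a neighbourhood $O$ in $Y$, with coefficients in $\mathscr S(O)$. Take finitely many such sets $O_i$ and a subordinate partition of unity $\pi_i\in\mathscr S(Y)$.

On $X_i=\tilde a^{-1}(O_i)$, the induction hypothesis applies to both factors. Merge the two ordered lists using $\max$ and $\min$, and extend the result to $\xi_i\in\mathscr R(X)$. The required vector is $\rho\sum_i\pi_i(\tilde a)\xi_i$. □

**Theorem 6.1.** *Every continuous semialgebraic map $f$ on a compact semialgebraic set $X$ belongs to $\mathscr U(X)$. That is, $f(z)=Cx(b_0+Ez)$ on $X$ for a convergent equation.*

*Proof.* We may assume that $f$ is scalar. We use induction on $\dim X$, starting from the empty set.

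*Step 1: the weight.* Take pieces $X_i$ and polynomials $P_i$ from Lemma 2.2. Refine the pieces so that, on each of them, the number of complex roots of $P_i(z,\cdot)$ with real part below $f(z)$ is constant.

Let $Z$ be the closure of $\bigcup_i(\overline{X_i}\setminus X_i)$. By (S3), $\dim Z<\dim X$, and each $X_i\cup Z$ is compact. By (S1), there is a function $W_i\ge0$, built from polynomials by $\max$ and $\min$, whose zero set in $X$ is $Z\cup\bigcup_{j\ne i}X_j$. After scaling, $W=\sum W_i$ satisfies $0\le W\le1$. It belongs to $\mathscr U(X)$ and vanishes exactly on $Z$.

*Step 2: representation up to the weight.* By (S2) on $X_i\cup Z$, the leading coefficient and discriminant of $P_i$ are large on $X_i\setminus Z$. The associated monic polynomial thus has coefficients in $\mathscr R(X_i\setminus Z)$. Its roots are $O(W^{-j})$ for some $j$, and the product of their differences is large. Hence their minimum distance is large.

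Lemma 6.1 gives $f\in\mathscr R(X_i\setminus Z)$. On $X\setminus Z$, the function $W_i/W$ is the indicator of $X_i\setminus Z$. Summing over the pieces gives $f\in\mathscr R(X\setminus Z)$.

*Step 3: removal of the weight.* By induction, some $f_0\in\mathscr U(X)$ agrees with $f$ on $Z$. It suffices to represent the two functions $h=\max\{0,\pm(f-f_0)\}$. Each is continuous and semialgebraic, vanishes on $Z$, and belongs to $\mathscr R(X\setminus Z)$.

For some $j$, the function $W^jh$ agrees off $Z$ with a member of $\mathscr U(X)$. With $\omega=W^{j+1}$ we therefore have $\omega h\in\mathscr U(X)$. By (S2), $h^N\le c\,\omega$ for some $N$. Put $v=\omega^{1+1/N}$, which belongs to $\mathscr U(X)$ by Theorem 5.2. The ratio $\omega h/v$ is bounded off $Z$, so Lemma 3.2(a) yields

$$h^{N+1}=v\,(\omega h/v)^{N+1}\in\mathscr U(X).$$

One more application of Theorem 5.2 gives $h\in\mathscr U(X)$. □

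We can now state the main result.

**Theorem 6.2.** *Let $\theta\in(0,\pi/2)$ and $f:\mathbb R^m\to\mathbb R^l$. The following are equivalent.*

*(a) The map $f$ is continuous, semialgebraic and positively homogeneous.*

*(b) The map $f$ is represented by a uniquely solvable CCGAVE.*

*(c) The map $f$ is represented by a uniquely solvable CCGAVE over a product of copies of $\mathscr L_\theta^3$ for which RTNMS, with $M_1=M_2=I$, $\Omega=0$ and any $\varphi_1,\varphi_2\ge1$, converges to the solution for every right-hand side and every initial vector.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Lemma 2.1. Under (a), apply Theorem 6.1 on the unit sphere. Lemma 3.2(b) then gives $f\in\mathscr U$, which implies (c). □

**Remark 6.1.** Dimension three cannot be lowered, since blocks of size at most two give only piecewise linear maps. Nor can (1.2) be imposed in (c): the map $\sqrt{|p_1p_2|}$ satisfies (a) and is not Lipschitz.

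**Corollary 6.1.** *The solution map of every uniquely solvable CCGAVE has a representation as in Theorem 6.2(c). The same holds for the problem*

$$Pu-Qv=b,\qquad u\in\mathscr C,\quad v\in\mathscr C^*,\quad\langle u,v\rangle=0,$$

*where $P,Q\in\mathbb R^{n\times n}$ and $\mathscr C\subset\mathbb R^n$ is a closed convex semialgebraic cone, provided that it has exactly one solution for every $b$.*

*Proof.* The first assertion follows from Theorem 6.2. For the second, define $x_\pm$ with respect to $\mathscr C$, and apply Lemma 2.1 to $x\mapsto Px_+-Qx_-$. The map $b\mapsto(u,v)=(x_+,x_-)$ then satisfies Theorem 6.2(a). □

This covers, for example, the semidefinite and copositive cones. Our last result is in the spirit of the universality theorems for linkages [11].

**Corollary 6.2.** *The solution set of any CCGAVE is closed and semialgebraic. Conversely, for every $\theta$ and every closed semialgebraic $X\subset\mathbb R^m$ with $m\ge1$, there is a CCGAVE whose solution set is mapped homeomorphically onto $X$ by a coordinate projection.*

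*Proof.* The first assertion is clear. For the converse, let $f$ be the distance to the closure of $\{0\}\cup\{(t,tz)\mid t>0,\ z\in X\}$. Then $f(1,z)=0$ exactly when $z\in X$. Represent $f$ by Theorem 6.2, and regard $z$ as $m$ further blocks of size one. The equations

$$Ax-B|x|-E(0,z)=E(1,0),\qquad Cx=0,$$

together with $m-1$ zero rows, form a square CCGAVE. Its solution set is the graph over $X$ of the continuous map $z\mapsto x(E(1,z))$. □

## 7. Conclusions

Up to linear input and output maps, the solution maps of uniquely solvable CCGAVE are exactly the continuous homogeneous semialgebraic maps, and each is computed by a globally convergent RTNMS iteration. Once auxiliary variables are allowed, the singular value condition describes precisely the equations with a Lipschitz solution map. Bounds on the number of auxiliary variables remain open, as does an intrinsic description of all maps representable under (1.2).
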